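# SHARP ITERATED LOGARITHM BOUNDS FOR NEAREST NEIGHBOR REGRESSION WITH BOUNDED RESPONSES UNDER NONSTATIONARY GEOMETRIC MIXING

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Harel and Puri proved limit theorems for regression estimates from observations that are absolutely regular at a rate $\rho^l$ and whose pair laws converge geometrically. We determine how far this convergence rate $\varepsilon_i$ can be lowered, and what is lost beyond that point. We assume identically distributed observations with bounded responses and pair densities, and regularly varying bandwidths $a_n$ of negative index. At almost every point, the worst almost sure order of the random error is
$$\Big\{(na_n)^{-1}\log\log n\cdot\log\Big(e+\sum_{i\le n}\varepsilon_i/i\Big)\Big\}^{1/2},$$
provided that this tends to zero. For bandwidths of index in $(-1,0)$ we prove two more results on the nearest neighbor estimate. With no convergence of the pair laws, its sharp almost sure bound is $\sigma_0\log\log n/\{2na_n\log(1/\rho)\}^{1/2}$, where $\sigma_0^2$ is the usual limit variance. Its asymptotic normality at almost every point is guaranteed if and only if $\sum\varepsilon_i(\log\log i)/i<\infty$. The lower bounds are attained by Markov chains.

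*Key Words and Phrases:* nearest neighbor regression; absolute regularity; nonstationarity; law of the iterated logarithm; strong consistency; lower bounds.

## 1. INTRODUCTION

Let $\mathbf Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R\times[-1,1]$. Write $H_i$ for the law of $\mathbf Z_i$, $H_{i,i+l}$ for that of $(\mathbf Z_i,\mathbf Z_{i+l})$, and $\|P-P'\|=\sup_B|P(B)-P'(B)|$. Let $\beta(l)$ be the supremum over $i$ of the distance between the joint law of $(\mathbf Z_t)_{t\le i}$ and $(\mathbf Z_t)_{t\ge i+l}$ and the product of their laws. We assume that
$$\beta(l)=O(\rho^l)\qquad\text{for a given }0<\rho<1.\tag{1}$$

Let $(X,Y)$ have a law $H$ on $\mathbb R\times[-1,1]$, let $F$ be the d.f. of $X$, and put $m(x)=E(Y|X=x)$. Given a nonincreasing sequence $\varepsilon_i\in(0,1]$, we assume that there are laws $H_l^*$, with both marginals $H$, such that
$$\sup_{l\ge1}\|H_{i,i+l}-H_l^*\|=O(\varepsilon_i).\tag{2}$$
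For $\varepsilon_i\equiv1$ this is no restriction. The laws $H_{i,i+l}$ and $H_l^*$ are assumed to have densities, which need not be bounded. "Almost all $x$" refers to $F$.

With $\tilde F_n$ the empirical d.f. of $X_1,\dots,X_n$, the nearest neighbor estimate of Yang (1981) and Stute (1984) is
$$\tilde m_n(x)=\frac1{na_n}\sum_{i=1}^nY_iK\Big(\frac{\tilde F_n(x)-\tilde F_n(X_i)}{a_n}\Big),\tag{3}$$
and the kernel estimate is
$$m_n^*(x)=\frac{\sum_{i\le n}Y_iK((x-X_i)/a_n)}{\sum_{i\le n}K((x-X_i)/a_n)}\qquad(0/0=0).\tag{4}$$
The kernel $K\ge0$ is Lipschitz, vanishes outside $[-1,1]$ and has integral one. The bandwidths satisfy
$$na_n\to\infty,\qquad a_n\text{ is regularly varying with index }-\gamma,\quad0<\gamma\le1.\tag{5}$$
We center the estimates at
$$\bar m_n(x)=\frac1{a_n}E\Big[YK\Big(\frac{F(x)-F(X)}{a_n}\Big)\Big],\qquad\bar m_n^*(x)=\frac{E[YK((x-X)/a_n)]}{E[K((x-X)/a_n)]}.\tag{6}$$
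Both tend to $m(x)$ for almost all $x$, by Lebesgue's differentiation theorem. If $\int uK(u)du=0$, $m\circ F^{-1}$ is $C^2$ and $na_n^5\to0$, then $\bar m_n(x)-m(x)=o((na_n)^{-1/2})$.

Stute (1984) proved the central limit theorem for $\tilde m_n$ under independence, and Yoshihara (1988) under $\phi$-mixing. Harel and Puri (1995), cited below as HP, treated nonstationary sequences satisfying (1) and (2) with geometrically decreasing $\varepsilon_i$. Their Theorem 12 gives strong consistency of $m_n^*$ for bounded responses when $na_n$ grows at least as a power of $n$. Their Theorem 46 gives asymptotic normality of $\tilde m_n$ when $na_n^4\to\infty$ and $na_n^5\to0$. Both are statements about almost all $x$.

For independent data, the threshold for pointwise strong consistency is $na_n\asymp\log\log n$ (Deheuvels (1974), Devroye (1982)), and the almost sure error has order $(\log\log n/na_n)^{1/2}$ (Hall (1981), Härdle (1984)). For mixing data, Hansen (2008) obtained uniform rates with $\log n$ in place of $\log\log n$. Kristensen (2009) and Vogt (2012) obtained such rates without stationarity. These three papers bound the joint densities uniformly, which HP do not assume. We know of no earlier lower bound for condition (2).

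We show that the critical rate in (2) is about $1/\log i$, and that at slower rates a different iterated logarithm law appears. The reason is as follows. Condition (1) allows observations falling in a set of measure $\delta$ to be nearly repeated about $\log(1/\delta)$ times. For a stationary sequence these sets are fixed, and almost every point avoids the small ones. Without stationarity they can move from one time scale to the next. Sets of measure $(\log n)^{-1/2}$ can then pass over every point infinitely often, each time multiplying the variance by a factor of order $\log\log n$.

Two ideas are borrowed. Integration over $x$ replaces bounds on joint densities in Viennet (1997). Chains that linger in rare states give the counterexamples of Davydov (1973) and Doukhan, Massart and Rio (1994).

## 2. ALMOST SURE CONVERGENCE

Put
$$\Lambda_n=\log\Big(e+\sum_{i\le n}\frac{\varepsilon_i}i\Big),\qquad r_n=\Big(\frac{\Lambda_n\log\log n}{na_n}\Big)^{1/2}.\tag{7}$$
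In all statements $\rho$, $\{\varepsilon_i\}$, $K$ and $\{a_n\}$ are given in advance, and the assumptions of Section 1 are in force. By a *uniform chain* we mean a Markov chain, not necessarily homogeneous, that satisfies these assumptions with $H_i=H$ uniform on $(0,1)\times(-1,1)$ and $H_l^*=H\otimes H$. For such a chain $m=\bar m_n=\bar m_n^*=0$.

**THEOREM 8.** *(a) If $H_i=H$ for all $i$ and $r_n\to0$, then for almost all $x$*
$$|\tilde m_n(x)-\bar m_n(x)|+|m_n^*(x)-\bar m_n^*(x)|=O(r_n)\quad a.s.\tag{9}$$
*(b) There is a uniform chain such that, for every $x\in(0,1)$ and for both $\hat m_n=\tilde m_n$ and $\hat m_n=m_n^*$,*
$$\limsup_{n\to\infty}\frac{|\hat m_n(x)-m(x)|}{\min(1,r_n)}>0\quad a.s.\tag{10}$$

Thus strong consistency holds when $r_n\to0$, and can fail at every point when $\liminf r_n>0$. The critical order of $na_n$, namely $\Lambda_n\log\log n$, is as follows.

| Order of $\varepsilon_i$ | Critical order of $na_n$ |
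|---|---|
| geometric, or $(\log i)^{-s}$ with $s>1$ | $\log\log n$ |
| $(\log i)^{-1}$ | $\log\log n\cdot\log\log\log n$ |
| $(\log i)^{-s}$ with $0\le s<1$ | $(\log\log n)^2$ |

If the marginals may also drift, as in HP, we obtain the limits of their Theorem 12.

**COROLLARY 11.** *Do not assume $H_i=H$. If $\sum\varepsilon_i/i<\infty$ and $na_n/\log\log n\to\infty$, both estimates converge a.s. to $m(x)$ for almost all $x$. If $\sum\varepsilon_i/i=\infty$, or if $na_n=O(\log\log n)$, there is a sequence with $F$ uniform for which this fails for both estimates at every $x\in(0,1)$.*

## 3. THE EXACT CONSTANT AND CONVERGENCE IN LAW

### 3.1 Main Theorems.

The limit variance in HP is
$$\sigma_0^2=\sigma_0^2(x)=\operatorname{Var}(Y|X=x)\int K^2(u)\,du.\tag{12}$$

**THEOREM 13.** *Let $\gamma<1$ and $\varepsilon_i=(\log(i+2))^{-s}$ with $0\le s<1$. Put $s_*=\max(s,\frac12)$.*

*(a) If $H_i=H$ for all $i$, then for almost all $x$*
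$$\limsup_{n\to\infty}\frac{(na_n)^{1/2}|\tilde m_n(x)-\bar m_n(x)|}{\log\log n}\le\sigma_0\Big(\frac{2s_*(1-s_*)}{\log(1/\rho)}\Big)^{1/2}\quad a.s.\tag{14}$$
*(b) There is a uniform chain for which equality holds a.s. for almost all $x$.*

The case $s=0$ covers sequences whose pair laws do not converge at all. Convergence improves the constant only when $s>1/2$.

**THEOREM 15.** *Let $\gamma<1$.*

*(a) If $H_i=H$ for all $i$ and*
$$\sum_{i\ge3}\varepsilon_i\frac{\log\log i}i<\infty,\tag{16}$$
*then $(na_n)^{1/2}(\tilde m_n(x)-\bar m_n(x))$ converges in law to $\mathcal N(0,\sigma_0^2)$ for almost all $x$.*

*(b) If (16) fails, there is a uniform chain for which this sequence is not tight at any $x\in(0,1)$.*

**Remark 17.** In parts (a) of Theorems 8, 13 and 15, the condition $H_i=H$ can be replaced by $\sum\|H_i-H\|<\infty$, which holds in HP. Theorem 15(a) does not contain their Theorem 46, which allows unbounded responses and irregular bandwidths. However, the example in (b) can be transformed so that $H$ is standard normal on $\mathbb R^2$. Hence no rate violating (16) can replace the geometric one in their theorem.

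### 3.2 Applications.

Consider a Markov chain started from $H$, whose transition probabilities have densities, preserve $H$, and change with time. If it satisfies (1) and $\gamma<1$, Theorem 13 with $s=0$ bounds the error however the transitions change. Part (b) shows that the bound cannot be improved for such chains.

The critical series in Theorems 8 and 15 differ. For $\varepsilon_i\asymp(\log i)^{-1}(\log\log i)^{-2}$ and $\gamma<1$, the almost sure order is that of independent data, yet asymptotic normality can fail everywhere.

## 4. AUXILIARY RESULTS

In this section $H_i=H$. If $\varepsilon_i\not\to0$ we may and do take $H_l^*=H\otimes H$. In every case, then, $\|H_l^*-H\otimes H\|\le\beta(l)$.

Fix an integer $A\ge6$ and $x$ with $0<F(x)<1$. For large $j$ put
$$h=a_{2^j},\quad k=2^jh,\quad\tau=\log(1/\rho),\quad L=\lceil(2+15/\tau)\log j\rceil,\quad\bar\varepsilon_j=2^{-j}\sum_{i\le2^j}\varepsilon_i,$$
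$$J=\{z:|F(z)-F(x)|\le Ah\},\qquad\pi_l=\frac1k\sum_{i\le2^j}P(X_i\in J,\,X_{i+l}\in J),\quad l\ge1.$$
By (5), $h$ decays exponentially in $j$, and $h/2\le a_n\le3h$ for $2^{j-1}<n\le2^j$. The positive constants $C,c$ do not depend on $j$, $n$ or the integer $Q$ below. Except in integrals over $x$, they may depend on $x$. Exceptional null sets are united over all $A$.

**LEMMA 18.** *For $M\ge1$,*
$$\int\sum_{M\le l\le j^3}\pi_l\,dF(x)\le C(\rho^M+j^3h).\tag{19}$$
*For almost all $x$ and all large $j$,*
$$\sum_{L<l\le j^3}\pi_l\le j^{-12}.\tag{20}$$
*There are functions $0\le v_j\le1$ with $\int v_j\,dF\le C\bar\varepsilon_j$ such that, for almost all $x$ and uniformly in $0\le\lambda\le\tau/4$,*
$$\sum_{l\le L}\pi_le^{\lambda l}\le2ALe^{\lambda L}v_j(x)+o(1).\tag{21}$$

**PROOF.** By Fubini's theorem,
$$\int P(X_i,X_{i+l}\in J)\,dF(x)\le2Ah\,P(|F(X_i)-F(X_{i+l})|\le2Ah)\le2Ah(4Ah+\beta(l)).$$
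This gives (19). Since $\rho^L\le j^{-15}$, Markov's inequality and the Borel–Cantelli lemma give (20).

Let $F_{i,i+l}$ and $F_l^*$ be the laws of the two $X$-coordinates under $H_{i,i+l}$ and $H_l^*$. Then $\pi_l\le4A^2h+g_{j,l}+d_{j,l}$, where
$$g_{j,l}=h^{-1}(F_l^*-F\otimes F)^+(J\times J),\qquad d_{j,l}=k^{-1}\sum_{i\le2^j}(F_{i,i+l}-F_l^*)^+(J\times J).$$
Both are at most $2A$, and $\int d_{j,l}\,dF\le C\bar\varepsilon_j$. Put $v_j=(2AL)^{-1}\sum_{l\le L}d_{j,l}$.

For a finite measure $\nu$, the Hardy–Littlewood inequality in the variable $F(x)$ states that
$$F\{x:\sup_jh^{-1}\nu(J)>t\}\le C\nu(\mathbb R)/t.$$
Apply it to the first marginal of $(F_l^*-F\otimes F)^+$, with $t=\rho^{l/2}$. The Borel–Cantelli lemma gives $\sup_jg_{j,l}\le C(x)\rho^{l/2}$ for almost all $x$.

Next apply it to the first marginal of $F_l^*$ restricted to $\{|F(z)-F(z')|\le\delta\}$. That set eventually contains $J\times J$, and its mass tends to zero with $\delta$ because $F_l^*$ has a density. Hence $g_{j,l}\to0$ for each $l$ and almost all $x$. By dominated convergence, $\sum_lg_{j,l}e^{\tau l/4}\to0$. Since also $hLe^{\tau L/4}\to0$, (21) follows. ∎

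For an interval $T\subset\{1,\dots,2^j\}$ and an interval $I\subset J$, put
$$\Delta(T,I)=\max_{p=0,1}\ \sup_{T',I'}\Big|\sum_{i\in T'}\{Y_i^p1_{I'}(X_i)-E[Y^p1_{I'}(X)]\}\Big|,$$
where $T'$ and $I'$ run over the subintervals of $T$ and $I$.

Split $\{1,\dots,2^j\}$ into alternating *long* and *short* blocks of lengths $j^3$ and $j^2$, the last block possibly incomplete. By Lemma 37, the blocks of either family may be treated as independent, with an error in probability of at most $2^j\beta(j^2)$. This error is summable in $j$.

The next inequality involves only lags up to $L\asymp\log\log n$, although the blocks are much longer.

**LEMMA 22.** *There is an absolute constant $C_0$ with the following property. Let $j$ be large, let (20) hold, and put $\mu=|T|\,P(X\in I)$. For $0<\lambda\le\min(1,Lk^{-1/2})$ and $t\ge1$,*
$$P(\Delta(T,I)>C_0t)\le C_0\exp\Big\{-\lambda t+\lambda^2\Big(\mu+\sum_{l\le L}\min(\mu,k\pi_l)e^{\lambda l}\Big)\Big\}+j^{-2}.\tag{23}$$

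**PROOF.** It suffices to treat one value of $p$ and one family of independent blocks. All constants in this proof are absolute.

Put $D=L$ if $k\le j^8$, and $D=j^3$ otherwise. Call a block *wide* if it contains two visits to $J$ more than $D$ apart. By (20), the expected number of wide blocks is at most $j^{-4}$. Delete their terms. This changes the sums with probability at most $j^{-4}$, and their expectations by at most one.

For a rectangle $R=T'\times I'$, let $\xi_b(R)$ be the remaining uncentered sum over block $b$. Let $N_b$ count the remaining points $(i,X_i)$ of that block in $T\times I$, and put
$$\Delta'=\sup_R\Big|\sum_b(\xi_b(R)-E\xi_b(R))\Big|.$$
By Lemma 38(a), with independent fair signs $\zeta_b$ and any $\nu>0$,
$$Ee^{\nu\Delta'}\le E\exp\Big(2\nu\sup_R\Big|\sum_b\zeta_b\xi_b(R)\Big|\Big).$$

Condition on the observations. A block with $\nu N_b>1$ contributes at most $N_b$ to the supremum. For the other blocks put $V=\sum N_b^2$, and let $\chi$ give mass $N_b$ to each counted point of block $b$. Then $\chi$ has total mass $V$, and over these blocks
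$$\sum_b(\xi_b(R)-\xi_b(R'))^2\le\chi(R\triangle R').$$
Cut each axis into $O(\delta^{-2})$ pieces, each a single point or an interval of marginal $\chi$-mass at most $\delta^2V/4$. Classify the rectangles by the pieces containing their four endpoints and by which endpoints they include. This covers the vectors $(\xi_b(R))_b$ by $(C/\delta)^8$ balls of radius $\delta V^{1/2}$. Lemma 38(b) and independence now give
$$Ee^{\nu\Delta'}\le2\prod_bE\exp\{C\min(\nu^2N_b^2,\nu N_b)\}\le2\exp\Big\{C\nu^2\sum_bE[N_b^2e^{C\nu N_b}]\Big\}.$$

Among $N\ge2$ distinct integers, at least $N^2/12$ pairs are at distance $N/2$ or more. Therefore
$$N_b^2e^{C\nu N_b}\le e^{C\nu}N_b+12\sum_{i<i'}e^{2C\nu(i'-i)},$$
the sum running over the counted indices of block $b$. We have $\sum_bEN_b\le\mu$. The expected total number of these pairs at lag $l$ is at most $\min(\mu,k\pi_l)$, and is zero for $l>D$. For $\nu=\lambda/C_1$ with $C_1$ large, it follows that
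$$Ee^{\nu\Delta'}\le2\exp\Big\{\lambda^2\Big(\mu+\sum_{l\le D}\min(\mu,k\pi_l)e^{\lambda l}\Big)\Big\}.$$
If $D=j^3$, then $\lambda D\le1$, so the lags above $L$ add at most $eL^2j^{-12}\le1$ to the exponent. Markov's inequality completes the proof. ∎

Put $\Delta_j=\Delta(\{1,\dots,2^j\},J)$. For a fixed power of two $Q$, cut the rectangle $\{1,\dots,2^j\}\times J$ into $Q$ equal strips in time. Separately, cut it into $Q$ strips of equal $F$-measure in space. Let $\Delta_{j,Q}$ be the largest value of $\Delta$ over these $2Q$ strips. Each strip has $\mu=2Ak/Q$. Finally put
$$K_n(z)=K\Big(\frac{F(x)-F(z)}{a_n}\Big),\qquad\eta_{ni}=(Y_i-m(x))K_n(X_i),\qquad U_n=\sum_{i\le n}(\eta_{ni}-E\eta_{ni}).$$

**LEMMA 24.** *For almost all $x$ there are $A$ and $c>0$ such that, for large $j$ and $2^{j-1}<n\le2^j$, on the event $\{\Delta_j\le ck\}$,*
$$|\tilde m_n(x)-\bar m_n(x)|+|m_n^*(x)-\bar m_n^*(x)|\le C\Delta_j/k,\tag{25}$$
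$$|na_n(\tilde m_n(x)-\bar m_n(x))-U_n|\le C(1+Q\Delta_j/k)\Delta_{j,Q}+o(1)\Delta_j+C.\tag{26}$$

**PROOF.** Let $S_n$ be the centered version of the measure $\sum_{i\le n}\psi_i\delta_{X_i}$, where $\psi_i$ is $1$, $Y_i$ or $Y_i-m(x)$. For a function $w$ supported in $J$ with total variation $\operatorname{TV}(w)$, integration by parts on each spatial strip gives
$$\Big|\int w\,dS_n\Big|\le C\{Q\|w\|_\infty+\operatorname{TV}(w)\}\Delta_{j,Q}.\tag{27}$$

Almost every $x$ is a Lebesgue point of the density $f$ of $F$, with $0<f(x)<\infty$. Choose $A$ so that $[x-a_n,x+a_n]\subset J$ for large $j$. By (27) with $Q=1$, the numerator and denominator of (4) are within $C\Delta_j$ of their expectations. The expected denominator is asymptotic to $na_nf(x)$. This proves (25) for $m_n^*$.

Now put $w(z)=K((\tilde F_n(x)-\tilde F_n(z))/a_n)-K_n(z)$. On $J$, the increments of $\tilde F_n$ and $F$ differ by at most $\Delta_j/n$. For small $c$, the set $J$ contains at least $na_n$ observations on each side of $x$. Hence $w$ is supported in $J$, $\|w\|_\infty\le C\Delta_j/k$ and $\operatorname{TV}(w)\le C$. Since $J$ contains at most $Ck$ observations, $|\sum Y_iw(X_i)|\le C\Delta_j$. Together with (27) for $K_n$, this proves (25).

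There are a.s. no ties, so the kernel values in (3) form a Riemann sum equal to $na_n+O(1)$. With $\psi_i=Y_i-m(x)$, we obtain
$$na_n(\tilde m_n(x)-\bar m_n(x))=U_n+\int w\,dS_n+n\int w(z)(m(z)-m(x))\,dF(z)+O(1).$$
For almost all $x$, $\int_J|m-m(x)|\,dF=o(h)$. This and (27) give (26). ∎

## 5. PROOFS OF THE UPPER BOUNDS

**PROOF OF THEOREM 8(a).** Write $\Lambda=\Lambda_{2^j}$, so that $1\le\Lambda\le L$ and $L\Lambda/k\to0$. Apply (23) to the whole rectangle, with
$$t=B(kL\Lambda)^{1/2},\qquad\lambda=\kappa\Big(\frac\Lambda{kL}\Big)^{1/2},\qquad\kappa=\min\Big\{L,\ 1+\tfrac12\log\frac1{v_j(x)}\Big\}.$$
Since $\lambda\le(L\Lambda/k)^{1/2}$, this choice is admissible in (21) and (23) for large $j$. Moreover $\lambda L\le\kappa$ and $\kappa e^\kappa v_j\le e^2$. The exponent in (23) is therefore at most
$$-B\kappa\Lambda+C\kappa^2\Lambda(L^{-1}+e^\kappa v_j)\le-2\kappa\Lambda$$
when the constant $B$ is large. Consequently
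$$P(\Delta_j>C_0t)\le C\{j^{-2}+v_j(x)e^{-2\Lambda}\}.$$

We have $\sum_{j'\le j}\bar\varepsilon_{j'}\le2\sum_{i\le2^j}\varepsilon_i/i\le2e^\Lambda$. Hence
$$\int\sum_jv_je^{-2\Lambda}\,dF\le C\sum_j\bar\varepsilon_j\Big(\sum_{j'\le j}\bar\varepsilon_{j'}\Big)^{-2}<\infty.$$
By the Borel–Cantelli lemma, for almost all $x$,
$$\Delta_j=O(kr_{2^j})\quad\text{a.s.}\tag{28}$$
Since $r_n\asymp r_{2^j}$ for $2^{j-1}<n\le2^j$, (25) gives (9). ∎

For the next two proofs $\gamma<1$, so $k$ grows exponentially in $j$. Let $2^{j-1}<n\le2^j$. Split $U_n$ into its block sums, each bounded by $Cj^3$. Let $V_n$ and $V_n'$ be the sums of their variances over the long and the short blocks. For almost all $x$,
$$\operatorname{Var}\eta_{ni}=a_n(\sigma_0^2+o(1)),\qquad\sum_{i\le n-l}|\operatorname{Cov}(\eta_{ni},\eta_{n,i+l})|\le Ck(\pi_l+h).$$
Splitting each block into residue classes modulo $M$ and using the Cauchy–Schwarz inequality, we get, uniformly in $M\ge1$,
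$$V_n\le Mna_n\Big\{\sigma_0^2+o(1)+C\sum_{M\le l\le j^3}\pi_l\Big\}.\tag{29}$$
The short blocks contain a fraction $O(1/j)$ of the indices. The same argument with $M=L+1$, together with (20), gives $V_n'=O(kL/j)=o(k)$.

**PROOF OF THEOREM 13(a).** Apply (23) to each strip with $\lambda=\mu^{-1/2}$ and $t=6L\mu^{1/2}$. The exponent is at most $-6L+1+eL\le-2L$. Thus, a.s. for large $j$,
$$\Delta_{j,Q}\le CL(k/Q)^{1/2}.\tag{30}$$
Since $Q$ is arbitrary, (26) yields
$$na_n(\tilde m_n(x)-\bar m_n(x))-U_n=o((na_n)^{1/2}\log\log n)\quad\text{a.s.}\tag{31}$$

Let $n'$ be the least multiple of $2^j/Q$ with $n'\ge n$. By regular variation, for large $j$ we have $\|K_{n'}-K_n\|_\infty\le C/Q$ and $n'a_{n'}/(na_n)=1+O(1/Q)$. Also
$$U_{n'}-U_n=\int K_{n'}\,d(S_{n'}-S_n)+\int(K_{n'}-K_n)\,dS_n.$$
The first integral involves a single time strip, and (27) applies to the second. Both are at most $C\Delta_{j,Q}$ in absolute value. By (30), it suffices to bound $U_n$ along each sequence $n=q2^j/Q$, with $q$ and $Q$ fixed.

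By Lemma 39(a) and the Borel–Cantelli lemma, the short blocks a.s. contribute at most $(k\log j)^{1/2}$ for large $j$. It remains to treat the long blocks.

Put $E_j(0)=\{x:Lv_j(x)>1\}$ and, for $u>0$,
$$E_j(u)=E_j(0)\cap\Big\{x:\sum_{\lceil u\log j/\tau\rceil\le l\le j^3}\pi_l>1/L\Big\}.$$
Since $\bar\varepsilon_j=O(j^{-s})$, Lemma 18 shows that $E_j(u)$ has $F$-measure at most $j^{-\max(u,s)+o(1)}$. So, for almost all $x$ and all rational $u\ge0$ and $d>0$,
$$\sum_j1_{E_j(u)}(x)\,j^{\max(u,s)-1-d}<\infty.\tag{32}$$
In particular, $x\notin E_j(2)$ for large $j$.

Take $\sigma>\sigma_0$ and
$$b>\sup_{u\ge0}u(1-\max(u,s))=s_*(1-s_*).$$
Let $P_j$ be the probability that the sum of the independent long blocks exceeds $\sigma(2bna_n/\tau)^{1/2}\log j$ in absolute value. For large $j$, (29) and Lemma 39(a) give two bounds.

- If $x\notin E_j(0)$, take $M=1$. By (20) and (21), $V_n=O(k)$, so $P_j\le j^{-2}$.
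- If $x\in E_j(0)\setminus E_j(u)$, take $M=\lceil u\log j/\tau\rceil$. Then $P_j\le2j^{-b/u}$.

Choose $d$, the reciprocal of an integer, so small that $b/(u+d)\ge1-\max(u,s)+d$ for $0\le u\le2$. If $j$ is large and $x\in E_j(0)$, then $x\in E_j(u)\setminus E_j(u+d)$ for some $u\in\{0,d,\dots,2-d\}$. Hence $\sum P_j<\infty$ by (32). Apply the Borel–Cantelli lemma, and let $\sigma\downarrow\sigma_0$ and $b\downarrow s_*(1-s_*)$. ∎

**PROOF OF THEOREM 15(a).** Condition (16) gives $\sum_jL\bar\varepsilon_j<\infty$, so $Lv_j(x)\to0$ for almost all $x$. By (20) and (21), $\sum_{l\le j^3}\pi_l\to0$. Hence $V_n=na_n(\sigma_0^2+o(1))$. The block sums are uniformly $o(k^{1/2})$, and $V_n'=o(k)$. Lindeberg's theorem shows that $(na_n)^{-1/2}U_n$ converges in law to $\mathcal N(0,\sigma_0^2)$.

For fixed $y>0$, apply (23) to each strip with $\lambda=\mu^{-1/2}$ and $t=y\mu^{1/2}$. This gives
$$\limsup_jP\big(\Delta_{j,Q}>Cy(k/Q)^{1/2}\big)\le CQe^{-y}.$$
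The case $Q=1$ shows that $\Delta_j=O_P(k^{1/2})$. Taking $y=Q^{1/4}$ and letting $Q\to\infty$ then shows that the left side of (26) is $o_P(k^{1/2})$. ∎

**DRIFTING MARGINALS.** Using independent randomization, keep $\mathbf Z_i$ with probability $\min\{1,(dH/dH_i)(\mathbf Z_i)\}$. Otherwise replace it by a draw from the normalized measure $(H-H_i)^+$. The $i$-th observation is changed with probability $\|H_i-H\|=O(\varepsilon_i)$. The new sequence has marginals $H$ and pair densities, and satisfies (1) and (2).

If $\sum\|H_i-H\|<\infty$, only finitely many observations change. The quantities $\Delta$ and $U_n$, centered under $H$, then change by $O(1)$. The proof of Lemma 24 applies to any sample without ties, so the first assertion of Remark 17 follows.

If $\sum\varepsilon_i/i<\infty$, let $G_j(x)$ count the changed indices $i\le2^j$ whose old or new $X$-value is in $J$. Then
$$\int\sum_jk^{-1}EG_j\,dF\le C\sum_j\bar\varepsilon_j<\infty,$$
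so $G_j=o(k)$ a.s. for almost all $x$. If also $na_n/\log\log n\to\infty$, then $r_n\to0$. Now (28) for the new sequence gives $\Delta_j=o(k)$ for the original one. By (25), this proves the first assertion of Corollary 11. ∎

## 6. PROOFS OF THE LOWER BOUNDS

Let $H$ be uniform on $(0,1)\times(-1,1)$, and let $n_j=2^j$ or $n_j=j!$. For $j\ge3$, *epoch* $j$ consists of the indices $n_{j-1}<i\le n_j$. Earlier observations are independent with law $H$.

Each epoch has an integer $M_j\ge1$ and numbers $\delta_j,\theta_j\in(0,1]$. Replace $\delta_j$ by zero whenever $\delta_j<j^{-2}$; this affects the divergence of no series below. Lay half-open intervals of lengths $\delta_3,\delta_4,\dots$ end to end on $[0,\infty)$, and let $\Gamma_j$ be the one of index $j$, reduced modulo one. Put
$$B_j=\{z\in(0,1):\operatorname{dist}(z,\Gamma_j)<2a_{n_j}\},\qquad D_j=B_j\times\{y:1-\theta_j<|y|<1\}.$$
These sets are empty if $\delta_j=0$. Since $a_{n_j}=O(j^{-2})$, we have $H(D_j)\le C\theta_j\delta_j$.

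Partition $D_j$ into finitely many rectangles of diameter at most $n_j^{-2}$, symmetrically under $y\mapsto-y$. These rectangles and the complement of $D_j$ are the *cells*. Cut the epoch into *runs* of length $M_j$, the last possibly shorter. Generate the observations as follows.

- At the start of a run, draw $\mathbf Z_i$ from $H$ independently of the past.
- Within a run, draw $\mathbf Z_{i+1}$ uniformly from the cell containing $\mathbf Z_i$.

This is a Markov chain with marginals $H$ and pair densities. Different runs are independent. For two indices in one run, the pair law dominates $H\otimes H$ on $D_j^c\times D_j^c$, so its distance from $H\otimes H$ is at most $2H(D_j)$. By the Markov property, $\beta(l)=\sup_i\|H_{i,i+l}-H\otimes H\|$. We therefore obtain a uniform chain if $M_j\equiv1$, or if
$$\theta_j\delta_j=O(\rho^{M_j})\quad\text{and}\quad\theta_j\delta_j=O(\varepsilon_{n_j}).\tag{33}$$

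**LEMMA 34.** *If $p_j>0$ is nonincreasing and $\sum\delta_jp_j=\infty$, then $\sum_{j:\,x\in\Gamma_j}p_j=\infty$ for every $x\in(0,1)$.*

**PROOF.** Let $p(t)=p_j$ on the interval of index $j$, before reduction modulo one. This function is nonincreasing with infinite integral, so $\sum_{i\ge0}p(x+i)=\infty$. Each interval contains at most one of the points $x+i$. ∎

Call a run that starts in $D_j$ a *unit*. Each observation outside such runs is also a unit. The responses in a unit have a common sign, and reversing that sign preserves the law of the sequence. Hence, given $\mathcal G=\sigma(X_i,|Y_i|:i\ge1)$, the signs of the units are independent and fair. Put $\mathcal F_j=\mathcal G\vee\sigma(\mathbf Z_i:i\le n_j)$.

**LEMMA 35.** *Let $n_j=2^j$ and $k_j=2^ja_{2^j}$, and suppose that $\theta_jk_j/M_j\to\infty$. Fix $x\in(0,1)$. Along the indices $j$ with $x\in\Gamma_j$, there are events $A_j\in\mathcal G$ with $P(A_j)\to1$, and integers $N_j\asymp\theta_jk_j/M_j$, such that on $A_j$, for either estimate and all integers $1\le q\le N_j$,*
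$$P\big(|\hat m_{2^j}(x)|\ge c(q\theta_jM_j/k_j)^{1/2}\,\big|\,\mathcal F_{j-1}\big)\ge11^{-q}.\tag{36}$$

**PROOF.** Put $h=a_{2^j}$. The number of the first $2^j$ design points in an interval of length $O(h)$ has variance at most $Ch\sum_{i\le j}2^iM_i$. This is $o(k_j^2)$, because $M_i=o(k_i)$ and $k_{i+1}/k_i\to2^{1-\gamma}\ge1$. By Chebyshev's inequality and monotonicity,
$$\sup_{|u|\le2}\big|h^{-1}\{\tilde F_{2^j}(x+uh)-\tilde F_{2^j}(x)\}-u\big|\to0$$
in probability. Thus, in either estimate, the coefficient of $Y_i$ is $k_j^{-1}\{K((x-X_i)/h)+o_P(1)\}$, uniformly in $i$.

Choose an interval $I_0\subset(-1,1)$ on which $K$ is bounded away from zero. Count the complete runs of epoch $j$ whose first point has $(x-X)/h\in I_0$ and $|Y|>1-\theta_j/2$. Their number is binomial, with mean of order $\theta_jk_j/M_j\to\infty$. Each is a unit and stays within $n_j^{-2}$ of its first point.

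Write the estimate as $\sum_b\zeta_bW_b$, where $\zeta_b$ is the sign of unit $b$ and $W_b\ge0$ is $\mathcal G$-measurable. We have shown that, on an event $A_j\in\mathcal G$ of probability tending to one, at least $N_j\asymp\theta_jk_j/M_j$ units of epoch $j$ have $W_b\ge cM_j/k_j$.

Divide all units of epoch $j$ into $q$ groups, each containing at least $N_j/(2q)$ of these. A sum $S$ with independent fair signs satisfies $ES^4\le3(ES^2)^2$. By the Paley–Zygmund inequality and symmetry,
$$P\big(S\ge\tfrac12(ES^2)^{1/2}\big)\ge3/32>1/11.$$
So with conditional probability at least $11^{-q}$, epoch $j$ contributes at least $c(M_j/k_j)(qN_j)^{1/2}$. The same holds in the negative direction. Choose the direction that agrees with the contribution of the earlier observations. ∎

**PROOF OF THEOREM 8(b).** Take $n_j=2^j$ and $\theta_j=1$. Write $\Lambda=\Lambda_{2^j}$ and $s_j=e^\Lambda$.

Suppose first that $\sum\varepsilon_i/i=\infty$. Put
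$$\delta_j=\min(\varepsilon_{2^j},j^{-1/2}),\qquad M_j=\min\Big(\Big\lceil\frac{\log j}{2\tau}\Big\rceil,\Big\lceil\frac{k_j}\Lambda\Big\rceil\Big),\qquad p_j=s_j^{-1/2}.$$
Then (33) holds and $k_j/M_j\to\infty$. Monotonicity of $\varepsilon_i$ gives $s_j\ge j\varepsilon_{2^j}/2$ and $s_{j+1}-s_j\le\varepsilon_{2^j}$. Hence
$$\delta_jp_j\ge\frac{\varepsilon_{2^j}}{2s_j}\ge\frac12\log\frac{s_{j+1}}{s_j},$$
so $\sum\delta_jp_j=\infty$. Take $q=\min(N_j,\lfloor\Lambda/5\rfloor)$ in (36).

If instead $\sum\varepsilon_i/i<\infty$, take $M_j=\delta_j=1$, $p_j=j^{-1/2}$ and $q=\min(N_j,\lfloor(\log j)/5\rfloor)$.

In both cases, for large $j$,
$$11^{-q}\ge p_j,\qquad qM_j/k_j\ge c\min(1,r_{2^j}^2).$$
All sums that follow run over the $j$ with $x\in\Gamma_j$. By Lemma 34, $\sum p_j=\infty$. It follows that $\sum p_j1_{A_j}=\infty$ a.s. Indeed, if this sum were bounded on an event $D$ of positive probability, then $\sum p_jP(A_j\cap D)$ would converge, although $P(A_j\cap D)\to P(D)$. Lévy's conditional Borel–Cantelli lemma and (36) now give (10). ∎

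**PROOF OF THEOREM 13(b).** Take
$$n_j=j!,\qquad\theta_j=1,\qquad\delta_j=(\log n_j)^{-s_*},\qquad M_j=\lceil s_*\log j/\tau\rceil.$$
Then (33) holds. Let $x\in\Gamma_j$ and $n=n_j$. A complete run of epoch $j$ with first point $(X,Y)$ contributes
$$M_jYK((x-X)/a_n)+O(M_j/n)$$
to $U_n$. The contributions of the runs are independent, symmetric and bounded by $CM_j$. Since $n_{j-1}=o(n_j)$, their total variance is $V=(1+o(1))M_jna_n\sigma_0^2$.

Let $0<b<b'<1-s_*$. By Lemma 39(b), for large $j$ their sum exceeds $(2bV\log j)^{1/2}$ with probability at least $p_j=j^{-b'}$. By symmetry,
$$P\big(|U_{n_j}|>(2bV\log j)^{1/2}\,\big|\,\mathbf Z_1,\dots,\mathbf Z_{n_{j-1}}\big)\ge p_j.$$
Now $\sum\delta_jp_j=\infty$ and $\log\log n_j\sim\log j$. Lemma 34 and the conditional Borel–Cantelli lemma give
$$\limsup_n\frac{|U_n|}{(na_n)^{1/2}\log\log n}\ge\sigma_0(2s_*b/\tau)^{1/2}\quad\text{a.s.}$$
Let $b\uparrow1-s_*$, and use (31) and part (a). ∎

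**PROOF OF THEOREM 15(b).** Since (16) fails, $\sum\varepsilon_{2^j}\log j=\infty$. Put $e_j=\min(\varepsilon_{2^j},1/j)$. Then $\sum e_j\log j=\infty$ as well. This is clear if $e_j=\varepsilon_{2^j}$ for large $j$. Otherwise $\sum_{j/2<i\le j}e_i\ge1/2$ for infinitely many $j$.

Choose $1\le\omega_j\le\log j$ tending to infinity so slowly that $\sum e_j(\log j)/\omega_j=\infty$. Take
$$n_j=2^j,\qquad\theta_j=\omega_j/\log j,\qquad\delta_j=e_j/\theta_j,\qquad M_j=\lceil\log j/\tau\rceil.$$
Then $\delta_j\le1$, (33) holds, and $\theta_jk_j/M_j\to\infty$ because $\gamma<1$. Every $x\in(0,1)$ lies in infinitely many $\Gamma_j$. Along these indices, (36) with $q=1$ gives
$$P\big(k_j^{1/2}|\tilde m_{2^j}(x)|\ge c\,\omega_j^{1/2}\big)\ge1/11-o(1),$$
which excludes tightness.

For the normal example in Remark 17, replace $(X_i,Y_i)$ by $(\Phi^{-1}(X_i),\Phi^{-1}((1+Y_i)/2))$, where $\Phi$ is the standard normal d.f. Ranks and signs are unchanged, and the lower bound on the $W_b$ in Lemma 35 remains valid. ∎

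**END OF THE PROOF OF COROLLARY 11.** If $na_n=O(\log\log n)$, then $\liminf r_n>0$ and Theorem 8(b) applies.

If $\sum\varepsilon_i/i=\infty$, take $n_j=2^j$ and $\delta_j=\varepsilon_{2^j}$. Start from independent observations with the uniform law $H$. In epoch $j$, replace $Y_i$ by $|Y_i|$ whenever $X_i\in B_j$. Conditions (1) and (2) hold with $H_l^*=H\otimes H$, and every $x\in(0,1)$ lies in infinitely many $\Gamma_j$.

At these indices, epoch $j$ carries weight $1/2+o_P(1)$ in either estimate. Given the design, its responses near $x$ have mean $1/2$, and all other responses have nonnegative mean. The conditional variance of the estimate is $O_P(1/k_j)$. Thus $\hat m_{2^j}(x)\ge1/4-o_P(1)$, whereas $m(x)=0$. ∎

## 7. APPENDIX

The following known results were used.

**LEMMA 37** (see Yoshihara (1976)). *For $N$ blocks of consecutive observations separated by gaps of at least $l$, the distance between their joint law and the product of their laws is at most $(N-1)\beta(l)$.*

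**LEMMA 38** (van der Vaart and Wellner (1996), Sections 2.2 and 2.3). *Let $\zeta_b$ be independent fair signs.*

*(a) For finitely many independent bounded processes $\xi_b$, independent of the signs, and for $\nu>0$,*
$$E\exp\Big(\nu\sup\Big|\sum(\xi_b-E\xi_b)\Big|\Big)\le E\exp\Big(2\nu\sup\Big|\sum\zeta_b\xi_b\Big|\Big).$$

*(b) Suppose that $\mathcal A\subset\mathbb R^N$ lies in the ball of radius $V^{1/2}$ about zero, and is covered by $(C/\delta)^8$ balls of radius $\delta V^{1/2}$ for each $0<\delta\le1$. Then, with $C'$ depending only on $C$,*
$$E\exp\Big(\nu\sup_{a\in\mathcal A}\Big|\sum\zeta_ba_b\Big|\Big)\le2e^{C'\nu^2V},\qquad\nu>0.$$

**LEMMA 39** (Bernstein and Kolmogorov; see Bennett (1962) and Stout (1974), Theorem 5.2.2). *Let $S$ be a sum of independent centered variables bounded by $b$, and let $V=\operatorname{Var}S$.*

*(a) For $t>0$, $P(|S|>t)\le2\exp\{-t^2/(2V+2bt/3)\}$.*

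*(b) If $t^2/V\to\infty$ and $tb/V\to0$, then $P(S>t)\ge\exp\{-(1+o(1))t^2/(2V)\}$.*
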